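# Does Representation-Induced Confounding Compound over the Horizon?

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing the state of a confounded decision process can enlarge its sensitivity parameter Γ at every step. We determine how these enlargements accumulate along a trajectory. The worst-case likelihood ratio of a latent action sequence has a closed form in Γ, the initial state selection, and the observable error of the latent transition model. Without initial selection, it ranges from $\Gamma^H$ for an exact latent model to $\Gamma^{H^2}$ for an arbitrary encoder. Yet an exact latent model can still break the standard sequential bounds, because it can postpone the step at which confounding becomes visible. Discarding one bit that affects only the logging policy can drive the nominal upper bound to zero while the true value tends to 1/2. We give a repair that needs neither retraining nor a larger Γ: replace the log-propensities along each logged trajectory by their isotonic regression. The resulting bounds are valid for a confounder with any number of values. Under overlap, the weight bounds are sharp up to a factor independent of the horizon.

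## 1 Introduction

Sensitivity analysis for off-policy evaluation assumes that a hidden confounder changes the odds of each logged action by at most a factor Γ, and converts that assumption into an interval for the policy value [Rosenbaum, 2002, Kallus and Zhou, 2020, Namkoong et al., 2020]. Wang et al. [2026] showed that the assumption need not survive a learned state representation, since the confounder can influence which raw state lies behind a latent code. Their multi-step bound pays an unobservable state-selection factor at every step. Their remedy trains the encoder to merge only states with similar propensities, and they attach no sensitivity guarantee to latent dynamics prediction. In their model, however, the confounder can move the state after time zero only through the actions, whose confounding is already bounded. Does the amplification really compound?

We show that the answer depends on the latent dynamics. If they are inexact, the exponent of Γ can be quadratic in the horizon. If they are exact, compression adds no confounding to a trajectory after time zero, and only changes its timing. Timing matters for the value, but its worst case can be read from the latent propensities.

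Our contributions are as follows.

- We compute the worst-case compounding exactly, for every horizon and every level of initial selection and transition error (Theorem 1).
- For exact encoders, we prove that the standard weight bounds hold at the raw Γ after isotonic regression of the log-propensities (Theorem 2). We extend this to inexact encoders (Theorem 4) and derive value coverage (Corollary 5).
- We show that these bounds are sharp up to a horizon-free constant for every propensity sequence (Theorem 6). The uncorrected bounds can fail by an exponential factor, even with independent contexts and uniform overlap (Theorem 7).

## 2 Preliminaries

**Confounded MDP.** We use the multi-step model of Wang et al. [2026], with horizon $H$, binary actions, and finite state and confounder spaces. The pair $(S_0,U)$ is drawn once. Actions follow $\pi_b(a\mid s,u)\in(0,1)$, and transitions follow a kernel $P(s'\mid s,a)$ that does not involve $U$. Rewards are integrable, with mean $r(s,a,u)$. Writing $\mathrm{odds}(p)=p/(1-p)$, we assume

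$$\frac{\mathrm{odds}\,\pi_b(1\mid s,u)}{\mathrm{odds}\,\pi_b(1\mid s,u')}\le\Gamma\qquad\text{for all }s,u,u'. \tag{1}$$

An encoder produces $Z_t=\phi(S_t)$. States and codes include the time index, so every component may depend on $t$. In particular, $U$ may be a whole sequence of exogenous disturbances.

**Latent paths.** Fix a path $x=(z_{0:H-1},a_{0:H-1})$ of positive probability, and let $h_t=(z_{0:t},a_{0:t-1})$. Confounder values range over the support of $P(U\mid z_0)$. Define

$$e_t=P(A_t=a_t\mid h_t),\qquad L(u)=\prod_{t<H}P(A_t=a_t\mid h_t,u).$$

The propensities $e_t$ are observable. The action-sequence likelihood $L$ is the quantity studied in Corollary 8 of Wang et al. [2026]. For any sequence $p$, we write $p_{<k}=\prod_{t<k}p_t$.

**Two defects of an encoder.** With the convention $0/0=1$, let

$$K=\max_{z_0,s,u,u'}\frac{P(S_0=s\mid z_0,u)}{P(S_0=s\mid z_0,u')},\qquad B=\max_{\phi(s)=\phi(s'),\,a,\,z'}\frac{P(z'\mid s,a)}{P(z'\mid s',a)}.$$

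We assume both are finite, and call the encoder *exact* if $K=B=1$.

The *initial selection* $K$ equals 1 when $U\perp S_0\mid Z_0$. Leaving the first state uncompressed guarantees this. The *transition error* $B$ is identified from raw logs. It equals 1 when the current code and action determine the law of the next code, which is the transition condition of bisimulation [Givan et al., 2003]. Exactness allows the logging policy to vary arbitrarily within a cell.

**Importance weights and value.** Let $P^a$ be the law of the codes when the actions are set to $a_{0:H-1}$. The correction to the usual inverse-propensity weight is

$$w(u)=e_{<H}\,\frac{P^a(z_{1:H-1}\mid z_0,u)}{P(x\mid z_0,u)}. \tag{2}$$

If $B=1$, the transition factors cancel. Then $w(u)=e_{<H}/L(u)=P(u\mid z_0)/P(u\mid x)$, and so $\mathbb E[w(U)\mid x]=1$.

For statements about value, we assume a target policy $\pi_e(a_t\mid h_t)$ and *outcome sufficiency*, $r(s,a,u)=\bar r(\phi(s),a,u)$, as Wang et al. do. A change of measure on the latent path and $U$ gives

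$$V(\pi_e)=\sum_{t<H}\mathbb E[I_t\,w_t\,R_t],\qquad I_t=\prod_{j\le t}\frac{\pi_e(A_j\mid h_j)}{e_j}, \tag{3}$$

where $w_t$ is (2) for the first $t+1$ steps, evaluated at $U$.

**The nominal envelope.** For $\lambda>0$ and $p\in(0,1)^H$, put

$$\Phi_\lambda(p)=\prod_{t<H}\bigl(p_t+\lambda(1-p_t)\bigr).$$

An analyst who carries Γ over to the latent space uses

$$\Phi_{1/\Gamma}(e)\le w\le\Phi_\Gamma(e) \tag{4}$$

in (3). This is the envelope in Appendix D.5 of Wang et al. [2026]. The resulting interval contains the sharp interval of the sequential marginal sensitivity model at level Γ [Tan, 2023].

## 3 Compounding Is Governed by the Latent Dynamics

**The cancellation mechanism.** The probability of a whole latent path changes with $U$ by at most $KΓ^H$, because this holds for each raw path. That probability is a product of action factors and transition factors. The action factors can exceed this limit only if the transition factors compensate, and $B$ controls the compensation.

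**Theorem 1 (Exact worst-case compounding).** *Over all models satisfying (1), all encoders with defects at most $K$ and $B$, and all latent paths,*

$$\sup\frac{L(u)}{L(u')}=K\,\Gamma^H\prod_{t=1}^{H-1}\left(\frac{1+K\Gamma^t\sqrt B}{K\Gamma^t+\sqrt B}\right)^{2}.$$

*The supremum is approached with binary $U$ and two raw states per code.*

*Proof sketch (full proof in Appendix A).* After $t$ actions, the unnormalized within-cell state laws under $u$ and $u'$ differ by at most a factor $KΓ^t$. A sharp covariance inequality then bounds the next transition factor. Two hidden types, pushed in opposite directions by $U$, approach all these bounds at once. □

For $K=1$, the formula equals $\Gamma^H$ at $B=1$ and tends to $\Gamma^{H^2}$ as $B\to\infty$. For fixed $B$ and $\Gamma>1$, its long-run growth factor per step is $\Gamma B$. When $B=1$, initial selection is paid only once.

**Remark 1 (Single steps are still amplified).** Even for an exact encoder, the latent odds ratio at step $t$ can approach $\Gamma^{2t+1}$ (Appendix A). A valid analysis at level Γ must therefore treat the trajectory as a whole.

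## 4 When Can the Raw Sensitivity Level Be Kept?

Consider an exact encoder. A discarded type can be rare among the trajectories following $x$ and then dominate them at the end. The confounding it accumulates in the meantime is not reflected in the early propensities. Its mass must stay below the curve $k\mapsto e_{<k}$, however, which suggests the following construction.

**Ironed propensities.** Let $k\mapsto\log q_{<k}$ be the greatest convex minorant of $k\mapsto\log e_{<k}$ on $\{0,\dots,H\}$. Equivalently, $(\log q_t)$ is the nondecreasing isotonic regression of $(\log e_t)$. We call $q$ the *ironed* sequence. Each $q_t$ is the geometric mean of a block of consecutive propensities, and

$$q_0\le\dots\le q_{H-1},\qquad q_{<k}\le e_{<k},\qquad q_{<k}=e_{<k}\ \text{ if }k=H\text{ or }q_{k-1}<q_k. \tag{5}$$

**Theorem 2 (Ironed envelope).** *For an exact encoder, every latent path and every $u$ satisfy*

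$$\Phi_{1/\Gamma}(q)\le w(u)\le\Phi_\Gamma(q).$$

*In particular, the nominal envelope (4) holds on any path whose propensities are nondecreasing.*

*Proof sketch (full proof in Appendix B).* The products $e_{<k}$ are averages of products of raw propensities, under one law that does not depend on $k$. We compare each raw factor with a power function tangent at $q_t$. Because $q$ is monotone, the resulting exponents have the signs required by Hölder's inequality. They vanish except at indices where $q_{<k}=e_{<k}$. □

The same argument gives a pairwise statement. At $H=1$, it is Proposition 2 of Wang et al. [2026].

**Corollary 3 (Preservation of geometric means).** *For an exact encoder,*

$$\frac{\mathrm{odds}\bigl(L(u)^{1/H}\bigr)}{\mathrm{odds}\bigl(L(u')^{1/H}\bigr)}\le\Gamma .$$

Thus the geometric mean of the latent action probabilities obeys the raw constraint (1), however far the individual steps depart from it.

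### 4.1 Inexact Encoders

**Theorem 4 (Approximate preservation).** *Let $D=KB^{H-1}$. Every latent path and every $u$ satisfy*

$$D^{-2}\,\Phi_{1/\Gamma}(q)\le w(u)\le D^{2\Gamma}\,\Phi_\Gamma(q).$$

The proof is in Appendix B. The defects need not be small. If the first state is retained, both bounds are determined by Γ and the law of the logs.

## 5 Ironed Sensitivity Bounds

**Computation.** Scan a trajectory from left to right, keeping a stack of blocks of propensities. Merge the last two blocks whenever the earlier one has the larger geometric mean. This is the pool-adjacent-violators algorithm [Ayer et al., 1955]. After step $t$, the stack is the ironed sequence of that prefix. Storing partial products on the stack gives the bounds $w_t^-\le w_t\le w_t^+$ of Theorem 4 for all prefixes in $O(H)$ operations. The blocks do not depend on Γ.

**Corollary 5 (Value coverage).** *Under outcome sufficiency,*

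$$\sum_{t<H}\mathbb E\bigl[I_t\min(w_t^-R_t,\,w_t^+R_t)\bigr]\le V(\pi_e)\le\sum_{t<H}\mathbb E\bigl[I_t\max(w_t^-R_t,\,w_t^+R_t)\bigr].$$

*For an exact encoder, $V(\pi_e)$ also lies in the normalized interval $[V^-,V^+]$. Here*

$$V^+=\sum_{t<H}\mathbb E\Bigl[I_t\sup_\omega\mathbb E[\omega(R_t)R_t\mid h_t,A_t]\Bigr],$$

*the supremum is over $w_t^-\le\omega\le w_t^+$ with $\mathbb E[\omega(R_t)\mid h_t,A_t]=1$, and $V^-$ uses the infimum.*

*Proof.* Insert Theorem 4 into (3). For the second claim, $\omega=\mathbb E[w_t\mid h_t,A_t,R_t]$ is feasible and reproduces (3). □

## 6 Sharpness and Nominal Noncoverage

In this section the code $z_t$ records the latent history $h_t$. A *log law* is a law of latent paths whose action probabilities lie in $[\eta,1-\eta]$, for some $\eta>0$. A *realization* of it is a model satisfying (1), with an exact encoder, that induces this law. Our realizations use binary $U$ and discard at most one bit $W$. That bit is independent of $U$ and affects only the logging policy. Throughout, $\Gamma>1$.

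### 6.1 A Two-Step Example

Let $\Gamma=2$, $P(U=1)=1/2$ and $P(W=1)=1/20$. The code $Z_0$ is constant and $Z_1=A_0$. The probabilities of action 1 are:

| | step 0 | step 1 |
|---|---|---|
| $W=0$ | $0.99$ | $10^{-6}$ |
| $W=1,\ U=0$ | $1/10$ | $1/10$ |
| $W=1,\ U=1$ | $1/19$ | $1/19$ |

The terminal reward is $UA_0A_1$, so always taking action 1 has value $0.5$. On that path, $e\approx(0.9443,\,0.00034)$ and $w(1)\approx2.296$. The nominal bound is $\Phi_2(e)\approx2.111$, and the nominal upper endpoint $0.460$ excludes the value. Ironing gives $q_0=q_1\approx0.0179$ and $\Phi_2(q)\approx3.929$, with upper endpoint $0.855$.

### 6.2 Sharpness for Every Propensity Sequence

**Theorem 6 (Horizon-free sharpness).** *There is a constant $c>0$, depending only on Γ and η, with the following properties.*

*(a) For every log law and every path, some realization has $w(1)\ge c\,\Phi_\Gamma(q)$, and some realization has $w(1)\le\Phi_{1/\Gamma}(q)/c$.*

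*(b) Suppose the target policy generates a single latent path $x$ and the only reward is terminal. Prescribe any observed reward laws, and let $\mu=\mathbb E[R\mid x]$. There are two outcome-sufficient realizations reproducing these laws, whose values satisfy respectively*

$$V-\mu\ge c\,(V^+-\mu),\qquad \mu-V\ge c\,(\mu-V^-).$$

So in the setting of (b), no valid interval based on the latent logs is shorter than $c$ times the normalized ironed interval.

*Proof sketch (full proof in Appendix C).* The type $W=1$ follows the ironed propensities and carries all the confounding. The type $W=0$ makes up the difference to the observed propensities. In a final phase, it leaves the path almost entirely. The confounding forgone in that phase is bounded independently of $H$. □

### 6.3 Exponential Failure of the Nominal Envelope

Nominal noncoverage does not require the extreme probabilities of Section 6.1. Let $C_0,C_1,\dots$ be i.i.d. contexts on a finite set, unaffected by actions. Consider the log law in which action 1 has probability $e(C_t)\in(0,1)$, with $e(C_t)$ nonconstant. Put $g=\exp\mathbb E\log e(C_0)$ and

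$$\gamma_{\rm nom}=\mathbb E\log\bigl(e(C_0)+\Gamma(1-e(C_0))\bigr),\qquad\gamma_{\rm iso}=\log\bigl(g+\Gamma(1-g)\bigr).$$

The function $y\mapsto\log(\Gamma-(\Gamma-1)\exp y)$ is strictly concave on $y\le 0$, so $\gamma_{\rm nom}<\gamma_{\rm iso}$.

**Theorem 7 (Noncoverage under uniform overlap).** *Let the target always take action 1, and fix $\gamma\in(\gamma_{\rm nom},\gamma_{\rm iso})$. This log law has realizations, one for each $H$, such that:*

1. *raw action probabilities are bounded away from 0 and 1 uniformly in $H$;*
2. *$w(1)\ge\exp(\gamma H)$ on a set of paths whose target probability tends to 1;*
3. *for an outcome-sufficient terminal reward in $\{0,1\}$, the value tends to $1/2$, while the nominal upper endpoint tends to 0 exponentially.*

The proof is in Appendix C. By the same concavity, $\limsup H^{-1}\log\Phi_\Gamma(q)\le\gamma_{\rm iso}$ almost surely. Hence $\gamma_{\rm iso}$ is the exact worst-case growth rate on typical paths. For equally likely propensities $0.1$ and $0.9$ with $\Gamma=2$, the nominal weight bound grows by a factor of about $1.446$ per step. The correct factor is $1.7$.

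## 7 Related Work

**Representation-induced confounding.** Wang et al. [2026] is the closest work, and the model, the state-selection mechanism and the use of outcome sufficiency are theirs. Theorem 1 replaces their product of unobservable selection factors by an exact worst case. Their outcome-confounded sequential counterexample relies on initial selection, which is absent from the examples in Section 6. Melnychuk et al. [2024] bound the bias from discarding observed confounders in a static problem. Hao et al. [2024] study abstractions for off-policy evaluation without hidden confounding.

**Sequential sensitivity analysis.** Kallus and Zhou [2020], Namkoong et al. [2020], Bonvini et al. [2022] and Tan [2023] impose their sensitivity models on the same variables that the analysis conditions on. Tan obtains sharp multi-period bounds under such a model. Theorem 7 shows that those bounds do not transfer through an exact encoder. The normalization in Corollary 5 follows Dorn and Guo [2023].

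**Mixtures and ironing.** The distortion of stepwise ratios by a hidden type is familiar from frailty models [Vaupel et al., 1979, Hernán, 2010]. Lemma 9 is related to the classical closure of decreasing-hazard laws under mixing [Barlow et al., 1963]. Lemma 8 is a form of the inequality behind Birkhoff's contraction theorem [Birkhoff, 1957]. Ironing by convex minorants is best known from Myerson [1981]. We know of no earlier use of it on the propensities of a trajectory.

## 8 Conclusion

When a confounder affects transitions only through actions, the compounding of representation-induced amplification is controlled by the error of the latent dynamics. An exact encoder preserves the raw sensitivity level for geometric means along a path. It can still invalidate nominal value bounds, and isotonic regression of the log-propensities restores them.

**Limitations and future work.** Our results concern population quantities, and estimating history-dependent propensities or the worst-case ratio $B$ can be difficult. Value coverage requires outcome sufficiency. We do not claim that the powers of $D$ in Theorem 4 are optimal. Sharpness is proved for the weights on every path, but for the value interval only when the target generates a single path. With branching paths, or with rewards shared across histories, tighter value bounds may exist.

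## A Full Proof of Theorem 1

**Lemma 8 (Ratio inequality).** *If random variables satisfy $f\in[1/\rho,\rho]$ and $b\in[b_0,Bb_0]$, with $b_0>0$, then*

$$\frac{\mathbb E[fb]}{\mathbb Ef\;\mathbb Eb}\le\left(\frac{1+\rho\sqrt B}{\rho+\sqrt B}\right)^2 .$$

*Proof.* Write $f=(1+(\rho^2-1)X)/\rho$ and $b=b_0(1+(B-1)Y)$, where $X,Y\in[0,1]$ have means $m,m'$. Since $\mathbb E[XY]\le\min(m,m')$, the left side is at most

$$1+(\rho^2-1)(B-1)\,\frac{\min(m,m')\,(1-\max(m,m'))}{(1-m+\rho^2m)(1-m'+Bm')}.$$

Lowering the larger mean does not decrease this expression, so we may take $m=m'$. By Cauchy–Schwarz, the denominator is then at least $m(1-m)(\rho+\sqrt B)^2$. Finally, $(\rho+\sqrt B)^2+(\rho^2-1)(B-1)=(1+\rho\sqrt B)^2$. □

**Upper bound.** Let $\alpha_t^u(s)=P(S_t=s,z_{1:t},a_{0:t}\mid z_0,u)$ and $\rho_t=K\Gamma^{t+1}$. By (1), each raw action probability changes with $u$ by at most a factor Γ. Summing over raw paths gives $\alpha_t^{u'}/\alpha_t^u\in[1/\rho_t,\rho_t]$ on the common support. In particular, $P(x\mid z_0,u)/P(x\mid z_0,u')\le K\Gamma^H$.

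Put $b_t(s)=P(z_{t+1}\mid s,a_t)$. The chain rule gives

$$P(x\mid z_0,u)=L(u)\prod_{t=0}^{H-2}T_t(u),\qquad T_t(u)=\frac{\sum_s\alpha_t^u(s)b_t(s)}{\sum_s\alpha_t^u(s)}.$$

Apply Lemma 8 under the law proportional to $\alpha_t^u$, with $f=\alpha_t^{u'}/\alpha_t^u$ and $b=b_t$. This gives

$$\frac{T_t(u')}{T_t(u)}\le\left(\frac{1+\rho_t\sqrt B}{\rho_t+\sqrt B}\right)^2. \tag{6}$$

Multiplying these bounds proves the upper bound.

**Construction.** The raw state is $(t,Z_t,W)$, where $W\in\{+,-\}$ is fixed over time and discarded. Let $Z_0=1$ and $P(W=+\mid u)=P(W=-\mid u')=K/(1+K)$. The next code is 1 with probability $1/(2B)$ if $W=+$, and with probability $1/2$ if $W=-$. Otherwise it is 0. Since $2-1/B\le B$, the defects are $K$ and $B$.

For positive $\delta$ and $c_t$, give action 1 at step $t$ the following odds:

| | $u$ | $u'$ |
|---|---|---|
| $W=+$ | $\Gamma\delta c_t$ | $\delta c_t$ |
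| $W=-$ | $\delta$ | $\Gamma\delta$ |

Take the path on which all codes and actions equal 1, and let $\delta\to0$. Then $\alpha_t^u(\pm)/\alpha_t^{u'}(\pm)\to\rho_t^{\pm1}$. Also $\alpha_t^{u'}(+)/\alpha_t^{u'}(-)$ tends to a number $y_t$ proportional to $c_0\cdots c_t$. We may therefore prescribe any positive values $y_t$. In the limit,

$$\frac{T_t(u')}{T_t(u)}=\frac{(y_t+B)(\rho_t^2y_t+1)}{(y_t+1)(\rho_t^2y_t+B)},\qquad\frac{\sum_s\alpha_t^u(s)}{\sum_s\alpha_t^{u'}(s)}=\frac{\rho_ty_t+1/\rho_t}{y_t+1}.$$

For $t\le H-2$, the choice $y_t=\sqrt B/\rho_t$ gives equality in (6). Letting $y_{H-1}\to\infty$ sends the path ratio to $K\Gamma^H$. This proves the theorem. □

For Remark 1, take $K=B=1$ and let $y_{t-1}\to0$ and $y_t\to\infty$. The prefix likelihood ratio moves from $\Gamma^{-t}$ to $\Gamma^{t+1}$ in one step. Both action probabilities vanish with δ, so their odds ratio also approaches $\Gamma^{2t+1}$.

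## B Full Proofs of Theorems 2 and 4

Write $F_\lambda(p)=p_{<H}/\Phi_\lambda(p)$. This is the product of the probabilities obtained by dividing the odds of each $p_t$ by λ.

**Lemma 9 (Mixture inequality).** *Let $q\in(0,1)^H$ be nondecreasing, and let $p$ be a random vector in $(0,1)^H$. Suppose that $\mathbb E[p_{<k}]/q_{<k}\in[1/D,D]$ for $k=H$ and for every $k$ with $q_{k-1}<q_k$. Then*

$$\mathbb EF_{1/\Gamma}(p)\le D\,F_{1/\Gamma}(q),\qquad\mathbb EF_\Gamma(p)\ge D^{1-2\Gamma}F_\Gamma(q).$$

*Proof.* Put $Y_k=p_{<k}/q_{<k}$, so that $Y_0=1$. For $\lambda\in\{1/\Gamma,\Gamma\}$, let

$$\theta_t=\frac{(1-\lambda)q_t}{q_t+\lambda(1-q_t)}.$$

Then

$$\frac{F_\lambda(p)}{F_\lambda(q)}=\frac{Y_H}{\prod_t(1-\theta_t+\theta_t\,p_t/q_t)}, \tag{7}$$

and every factor in the denominator is positive. Define $\beta_0=\theta_0$, $\beta_k=\theta_k-\theta_{k-1}$ for $0<k<H$, and $\beta_H=1-\theta_{H-1}$. These exponents sum to 1, and

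$$Y_H\prod_t(p_t/q_t)^{-\theta_t}=\prod_{k=0}^HY_k^{\beta_k}=:J.$$

By hypothesis, $\mathbb EY_k\in[1/D,D]$ whenever $\beta_k\ne0$.

*Case $\lambda=1/\Gamma$.* The $\theta_t$ are nondecreasing and lie in $[0,1)$, so all $\beta_k\ge0$. Concavity gives $v^{\theta}\le1-\theta+\theta v$ for $v>0$. Hence (7) is at most $J$. Hölder's inequality gives $\mathbb EJ\le\prod_k(\mathbb EY_k)^{\beta_k}\le D$.

*Case $\lambda=\Gamma$.* The $\theta_t$ are nonincreasing and lie in $[1-\Gamma,0]$. So $\beta_k\le0$ for $k<H$, and $1\le\beta_H\le\Gamma$. Convexity gives $v^\theta\ge1-\theta+\theta v$, so (7) is at least $J$. In the identity

$$Y_H=J^{1/\beta_H}\prod_{k<H}Y_k^{-\beta_k/\beta_H},$$

the exponents are nonnegative and sum to 1. Applying Hölder's inequality and rearranging gives $\mathbb EJ\ge\prod_k(\mathbb EY_k)^{\beta_k}$. This is at least $D^{1-2\Gamma}$, because $\sum_k|\beta_k|=2\beta_H-1\le2\Gamma-1$. □

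*Proof of Theorem 4.* Fix $x$, and again write $b_t(s)=P(z_{t+1}\mid s,a_t)$. This is positive throughout the cell of $z_t$, since $B<\infty$ and $x$ has positive probability.

Draw a reference raw path by taking $s_0\sim P(\cdot\mid z_0)$, and then $s_{t+1}$ from $P(\cdot\mid s_t,a_t)$ conditioned on $\phi(s_{t+1})=z_{t+1}$. Independently, draw $U'\sim P(U\mid z_0)$. Expectations below refer to this law. Set

$$p_t(u)=\pi_b(a_t\mid s_t,u),\qquad\kappa(u)=\frac{P(s_0\mid z_0,u)}{P(s_0\mid z_0)}\in[1/K,K].$$

Let $T_t=P(z_{t+1}\mid h_t,a_t)$. Computing the probability of the first $k$ steps of $x$ in two ways gives

$$e_{<k}=\mathbb E\Bigl[\kappa(U')\,p_{<k}(U')\prod_{t<k-1}\frac{b_t(s_t)}{T_t}\Bigr].$$

Each $T_t$ is an average of $b_t$ over a cell, so $b_t(s_t)/T_t\in[1/B,B]$. Hence $\mathbb E[p_{<k}(U')]/e_{<k}\in[1/D,D]$. By (5), Lemma 9 applies to $p(U')$ and $q$.

Next, let $b=\prod_{t<H-1}b_t(s_t)$. Definition (2) reads

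$$\frac{e_{<H}}{w(u)}=\frac{\mathbb E[\kappa(u)\,b\,p_{<H}(u)]}{\mathbb E[\kappa(u)\,b]}.$$

We have $\mathbb E\kappa(u)=1$, and $b$ varies by at most a factor $B^{H-1}$. The right side is therefore within a factor $D$ of $\mathbb E[p_{<H}(u)]$. Moreover, (1) gives the pointwise bounds

$$F_\Gamma(p(U'))\le p_{<H}(u)\le F_{1/\Gamma}(p(U')).$$

Lemma 9 now yields $D^{-2\Gamma}F_\Gamma(q)\le e_{<H}/w(u)\le D^2F_{1/\Gamma}(q)$. Since $q_{<H}=e_{<H}$, the theorem follows. □

Theorem 2 is the case $D=1$.

*Proof of Corollary 3.* For an exact encoder, $L(u)=\mathbb E[p_{<H}(u)]$. Apply Lemma 9 to $p(u')$ and the constant sequence $q_t=L(u')^{1/H}$, with $D=1$. It gives $L(u)\le\mathbb EF_{1/\Gamma}(p(u'))\le F_{1/\Gamma}(q)$. Take $H$-th roots and then odds. □

## C Proofs of Sharpness and Noncoverage

### C.1 Realizing a Prescribed Log Law

We designate some histories as *active*, each with an action $a_t$. They are either the prefixes of one path, or all histories containing only action 1, with $a_t=1$. All quantities below are evaluated along active histories.

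**Lemma 10 (Realization).** *Fix a log law, a law for binary $U$, an integer $0\le n\le H$, and $\varepsilon\in(0,\eta]$. For $t<n$, let $p_t(0),p_t(1)\in(0,1)$ be functions of $h_t$ whose odds differ by at most a factor Γ. Suppose that*

$$M_k:=\sum_uP(u)\,p_{<k}(u)\le2e_{<k}\qquad(k\le n).$$

*Then there is a realization in which*

$$\frac1{w(u)}=\xi_H\frac{p_{<n}(u)}{M_n}+1-\xi_H, \tag{8}$$

*where*

$$\xi_k=\frac{\eta M_k}{4e_{<k}}\quad(k\le n),\qquad\xi_{t+1}=(1-\varepsilon)\min(\xi_t/e_t,1)+\varepsilon\xi_t\quad(t\ge n). \tag{9}$$

*Apart from the $p_t(u)$ and their complements, all raw action probabilities lie in $[\varepsilon\eta,1-\varepsilon\eta]$.*

*Proof.* Draw $Z_0$, $U$ and a bit $W$ independently, with $P(W=1)=\eta/4$. Let $S_t=(Z_t,W)$, and take the code transitions from the log law. The encoder is exact. At inactive histories, use the action probabilities of the log law for all $(U,W)$.

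At active histories, let type $W=i$ choose $a_t$ with probability $\pi_t^i$. For $t<n$, set

$$\pi_t^1=p_t(U),\qquad\pi_t^0=e_t\,\frac{1-\xi_{t+1}}{1-\xi_t}.$$

Since $\xi_k\le\eta/2$ for $k\le n$, we have $\pi^0_t\in[\eta/2,1-\eta/2]$. For $t\ge n$, set

$$\pi_t^1=(1-\varepsilon)\min(1,e_t/\xi_t)+\varepsilon e_t,\qquad\pi_t^0=(1-\varepsilon)\frac{(e_t-\xi_t)_+}{1-\xi_t}+\varepsilon e_t.$$

These lie in $[\varepsilon\eta,1-\varepsilon\eta]$, and (1) holds.

Suppose inductively that $P(W=1\mid h_t)=\xi_t$. In either phase, given $h_t$, the event $\{W=1,A_t=a_t\}$ has probability $e_t\xi_{t+1}$, and $\{W=0,A_t=a_t\}$ has probability $e_t(1-\xi_{t+1})$. So the observed propensity is $e_t$. Code transitions carry no information about $(U,W)$, so the induction continues.

At the end of an active path, the ratio of posterior to prior for $U=u$ is $p_{<n}(u)/M_n$ within type 1, and 1 within type 0. Averaging over the types gives (8). □

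### C.2 Proof of Theorem 6

**Part (a).** Make the prefixes of $x$ active. For $\lambda\in\{\Gamma,1/\Gamma\}$, take

$$p_t(0)=q_t,\qquad p_t(1)=\frac{q_t}{q_t+\lambda(1-q_t)}.$$

Let $\alpha=P(U=1)$ equal $1/2$ if $\lambda=\Gamma$, and $\Gamma^{-H}/2$ otherwise. In both cases, $q_{<k}/2\le M_k\le2q_{<k}\le2e_{<k}$, so Lemma 10 applies.

Let $n$ be the largest index with $q_{<n}\ge(8/\eta)e_{<H}$, or 0 if there is none. Then $n<H$. Maximality and $q_n\ge\eta$ give

$$\prod_{t\ge n}q_t\ge\eta^2/8. \tag{10}$$

As $\varepsilon\to0$, recursion (9) gives $\xi_H\to\min\{1,\eta M_n/(4e_{<H})\}$, which equals 1 if $n\ge1$. By (8),

$$w(1)\to\alpha+(1-\alpha)\prod_{t<n}\bigl(q_t+\lambda(1-q_t)\bigr). \tag{11}$$

This also holds for $n=0$, when both sides equal 1.

For $\lambda=\Gamma$, use $v+\Gamma(1-v)\le v^{1-\Gamma}$ on $(0,1]$ together with (10). The limit in (11) is at least $\frac12(\eta^2/8)^{\Gamma-1}\Phi_\Gamma(q)$.

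For $\lambda=1/\Gamma$, use $v+(1-v)/\Gamma\ge v$, together with (10) and $\alpha\le\Phi_{1/\Gamma}(q)/2$. The limit is at most $(8/\eta^2+1/2)\,\Phi_{1/\Gamma}(q)$.

Hence (a) holds for small ε, with the constant $c_0=\frac12(\eta^2/8)^\Gamma$.

**Part (b).** Write $\Phi=\Phi_\Gamma(q)$. Part (a) supplies a realization with uniform $U$ and $w(1)\ge c_0\Phi$.

A second realization with uniform $U$ confounds only the first action. It takes $a_0$ with probability $e_0+d$ under $U=0$ and $e_0-d$ under $U=1$, where $d=\eta(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. Its odds ratio is at most $((\eta+d)/(\eta-d))^2=\Gamma$, and $1-1/w(1)=d/e_0\ge d$.

Choose whichever realization has the larger $w=w(1)$. By Theorem 2, $w\le\Phi$. Also $w-1=(1-1/w)\,w\ge dc_0\Phi$. Let $\beta=P(U=1\mid x)=1/(2w)$.

Let $Q$ be the quantile function of the prescribed reward law on $x$, and put

$$G(v)=\int_{1-v}^1(Q(y)-\mu)\,dy.$$

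This function is concave, with $G(0)=G(1)=0$. A weight in $[0,\Phi]$ with mean 1 maximizes the weighted reward by concentrating on the top $1/\Phi$ fraction. Thus $V^+-\mu\le\Phi\,G(1/\Phi)$.

On $x$, draw the reward from the top β fraction of its law if $U=1$, and from the remainder if $U=0$. On other paths, draw it from the prescribed law independently of $(U,W)$. This reproduces the observed laws and satisfies outcome sufficiency. Since $U$ is uniform under the target,

$$V-\mu=\frac12\left(\frac{G(\beta)}\beta-\frac{G(\beta)}{1-\beta}\right)=(w-1)\frac{G(\beta)}{1-\beta}.$$

If $\beta\ge1/\Phi$, concavity gives $G(\beta)/(1-\beta)\ge G(1/\Phi)$. Otherwise $1/(2\Phi)\le\beta<1/\Phi$, and concavity gives $G(\beta)\ge G(1/\Phi)/2$. In either case,

$$V-\mu\ge\tfrac12dc_0\,\Phi\,G(1/\Phi)\ge\tfrac12dc_0\,(V^+-\mu).$$

Applying this to $-R$ gives the other realization. Both parts hold with $c=dc_0/2$. □

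### C.3 Proof of Theorem 7

**Constants.** Take $\eta>0$ with $e(C_0)\in[\eta,1-\eta]$. Choose positive constants $\tau,\delta,\varepsilon$, in this order, such that

$$(1-3\tau)\gamma_{\rm iso}>\gamma,\qquad\delta<\min\Bigl\{\gamma-\gamma_{\rm nom},\ \frac\tau3\log\Bigl(1+\frac\eta2\Bigr)\Bigr\},\qquad\varepsilon\le\eta,\quad\varepsilon^\tau<\exp(-\gamma).$$

It suffices to treat large $H$. Set $\ell=\lceil\tau H\rceil$ and $n=H-2\ell\ge(1-3\tau)H$.

**The model.** Make all histories containing only action 1 active, and take $U$ uniform. With $g'=g\exp(-\delta)$, define recursively

$$p_t(0)=\min\Bigl\{g',\ \frac{e_{<t+1}}{p_{<t}(0)}\Bigr\},\qquad p_t(1)=\frac{p_t(0)}{p_t(0)+\Gamma(1-p_t(0))}.$$

These depend only on $C_{0:t}$. By induction,

$$p_{<k}(0)=\min_{j\le k}e_{<j}\,(g')^{k-j}\le e_{<k}.$$

So $p_{<k}(0)/2\le M_k\le e_{<k}$, and Lemma 10 applies. Moreover, $\min(g',\eta)\le p_t(0)\le g'$ and $p_t(0)/\Gamma\le p_t(1)\le p_t(0)$. This proves claim 1.

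**Typical paths.** Let $\mathcal T$ be the set of context sequences satisfying

$$\max_{k\le H}|\log e_{<k}-k\log g|\le\delta H,\qquad\log\Phi_\Gamma(e)\le(\gamma_{\rm nom}+\delta)H.$$

The strong law of large numbers gives $P(\mathcal T)\to1$. On $\mathcal T$, the formula for $p_{<n}(0)$ gives $p_{<n}(0)/e_{<n}\ge\exp(-3\delta H)$. Hence $\xi_n\ge(\eta/8)\exp(-3\delta H)$.

For $t\ge n$, recursion (9) has two regimes.

- If $\xi_t<e_t$, then $\xi_{t+1}\ge(1+\eta/2)\xi_t$.
- If $\xi_t\ge e_t$, then $1-\xi_{t+1}=\varepsilon(1-\xi_t)\le\eta$, so this regime persists.

By the choice of δ, the first regime lasts fewer than $\ell$ steps for large $H$, since otherwise ξ would exceed 1. Therefore $1-\xi_H\le\varepsilon^\ell$. Using $p_t(0)\le g$ in (8), we obtain on $\mathcal T$

$$\frac1{w(1)}\le2\exp(-n\gamma_{\rm iso})+\varepsilon^{\tau H}\le\exp(-\gamma H)$$

for large $H$. This proves claim 2.

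**Value.** Let the terminal reward be $U\,\mathbf 1_{\mathcal T}\prod_tA_t$. It depends only on the final code, the final action and $U$. Its target value is $P(\mathcal T)/2\to1/2$. On an all-ones path, $P(U=1\mid x)=1/(2w(1))$. Averaging over contexts, the nominal upper endpoint is

$$\mathbb E\left[\mathbf 1_{\mathcal T}\,\frac{\Phi_\Gamma(e)}{2w(1)}\right]\le\tfrac12\exp\bigl(-(\gamma-\gamma_{\rm nom}-\delta)H\bigr).$$

This proves claim 3. □
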